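# On the Bandwidth Equivalent of Feedback in Real-Time Communication Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— We ask how much forward bandwidth a feedback link is worth when a finite Markov source is sent in real time over a discrete memoryless channel of positive capacity. Suppose that some channel output can be reached from every input and that the receiver's memory is unrestricted. Then an explicit number of channel uses per source symbol, without feedback, performs at least as well as one use with noiseless feedback. This number is independent of the source, the distortion function, and the horizon, and no distortion is lost. For arbitrary forward and backward channels, we give a necessary and sufficient condition for such a number to exist. For symmetric feedback noise of level $\varepsilon\to0$, the least such number is either bounded or of order $\log(1/\varepsilon)$, and the zeros of the forward channel decide which. We also give bounds for receivers with finite memory.

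## I. Problem Formulation

We work with the real-time communication system of Mahajan and Teneketzis [1]. The source is a time-homogeneous Markov chain $X_1,\dots,X_T$ on a finite alphabet, with an arbitrary initial law. The forward channel is a discrete memoryless channel (DMC) $W(y|z)$ with finite alphabets $\mathcal Z$ and $\mathcal Y$. We write it as $Y_t=h(Z_t,N_t)$ with i.i.d. noise $N_t$. Its output enters a backward DMC $\tilde W(u|y)$ with finite output alphabet $\mathcal U$. The source and the noises of the two channels are independent. Throughout, the rows of $W$ are not all equal, and every $y\in\mathcal Y$ can occur.

A *design* consists of encoding, decoding, and memory update rules
$$Z_t=c_t(X^t,U^{t-1}),\qquad \hat X_t=g_t(Y_t,M_{t-1}),\qquad M_t=l_t(Y_t,M_{t-1}). \tag{1}$$
Here $M_0$ is a constant and $M_t$ takes at most $\mu$ values. When $\mu=\infty$, the receiver may keep all of $Y^t$.

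A *task* consists of a source, a finite reproduction alphabet, a distortion function $\rho$ with values in $[0,1]$, and a horizon $T$. For a given task, let
$$\mathcal J(W,\tilde W,\mu):=\min_{\text{designs}}\ \mathbb E\Big\{\sum_{t=1}^T\rho(X_t,\hat X_t)\Big\}. \tag{2}$$
We write $\tilde W=\mathrm{id}$ for noiseless feedback and $\tilde W=\varnothing$ for no feedback. The channel $W^K$ consists of $K$ independent uses of $W$ in each stage.

*Problem 1:* Determine the *bandwidth equivalent* $K^*(W,\tilde W)$ of the feedback link. This is the least $K$ such that
$$\mathcal J(W^K,\varnothing,\infty)\le \mathcal J(W,\tilde W,\infty)\quad\text{for every task}, \tag{3}$$
or $\infty$ if there is no such $K$.

We also consider $K^\circ(W,\tilde W)$, the least $K$ such that $\mathcal J(W^K,\varnothing,\mu)\le\mathcal J(W,\tilde W,\mu)$ for every task and every $\mu$. Clearly $K^*\le K^\circ$.

With noiseless feedback, (2) reduces to a Markov decision problem [2], for which approximation methods are available [3], [4]. With noisy feedback, the sequential decomposition of [1] requires a functional optimization at every step. Feedback does not increase capacity [5], but it can greatly improve reliability at a fixed delay [6].

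Tree codes [7], [8] make errors decay exponentially with delay. When the zero-error capacity is zero, however, the newest symbols remain unreliable for every fixed $K$. Applied directly, they therefore give (3) only up to an additive loss. Exact simulation of one channel by another is studied in [9]–[11], and [12] exactly simulates a binary symmetric channel with feedback over a noiseless link. We know of no earlier result that gives (3) for channels whose zero-error capacity is zero, or that decides when it can hold.

The main contribution of this paper is to decide, for every pair $(W,\tilde W)$, whether $K^*$ is finite (Theorem 4). If some output of $W$ can be reached from every input, $K^*$ has an explicit bound that holds even for noiseless feedback (Theorem 1). Otherwise, finiteness is equivalent to a linear feasibility condition. We also find the order of growth of $K^*$ as symmetric feedback noise vanishes (Theorem 5), and give bounds for finite memory (Theorems 2 and 3).

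Section II classifies the channels and relates Problem 1 to simulation. Section III constructs designs without feedback. Section IV proves the converses, and Section V concludes.

## II. Some Preliminaries

### A. Channel Classification

Let $d:=|\mathcal Z|$, let $w$ be the smallest positive entry of $W$, and let $S_z:=\{y:W(y|z)>0\}$. A set of inputs has a *common output* if the corresponding sets $S_z$ have a common letter.

*Definition 1:* The *order* $m=m(W)$ is $\infty$ if $\mathcal Z$ has a common output. Otherwise, it is the largest integer such that any $m$ inputs have a common output.

Order $1$ means positive zero-error capacity. A channel without zero entries has order $\infty$, and a binary-input channel has order $1$ or $\infty$. A ternary channel with $S_z=\{0,1,2\}\setminus\{z\}$ has order $2$.

For the round trip through both channels, define
$$R(u|z):=\sum_yW(y|z)\tilde W(u|y),\qquad S_{z,u}:=\{y:W(y|z)\tilde W(u|y)>0\}.$$

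*Definition 2:* Let $m<\infty$. A map $f:\mathcal Z\to\mathcal U$ is *compatible* if any $m$ of the sets $S_{z,f(z)}$, $z\in\mathcal Z$, have a common letter. The pair $(W,\tilde W)$ is *decomposable* if there is a PMF $p$ on the compatible maps such that
$$R(u|z)=\sum_f p(f)\,\mathbf 1\{f(z)=u\}\quad\text{for all } z,u. \tag{4}$$

This is a finite linear feasibility problem. It is feasible if $m=1$ or if $\tilde W$ has no zero entry: draw the values $f(z)$ independently from $R(\cdot|z)$.

### B. The Notion of Simulation

In a *randomized design*, all rules may depend on a random variable $\omega$ that is independent of the source and of the channel noises. Randomization does not lower (2), because we can fix the best value of $\omega$. This needs no extra memory, since the rules in (1) may vary with time.

The next lemma uses the separation argument from the comparison of experiments [13].

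*Lemma 1:* Suppose $K^*(W,\tilde W)\le K<\infty$. Take any finite-valued process $X^T$, not necessarily Markov, and any encoder for $(W,\tilde W)$. Call this the *reference system*.

1. Some randomized design for $(W^K,\varnothing)$ produces, at stage $T$, a word $\hat Y^T$ such that $(X^T,\hat Y^T)$ has the reference law of $(X^T,Y^T)$.
2. In this design, let $\mathcal O$ be the set of values of $\hat Y^T$ that have positive probability given $\omega$, $X^T$, and the channel outputs before the last $T'$ stages. If a set $E$ of pairs has reference probability $p$, then
$$\Pr\big((X^T,y)\in E\text{ for some }y\in\mathcal O\big)\le p\,w^{-KT'}. \tag{5}$$

*Proof.* The state $(t,X^t)$ is a time-homogeneous Markov chain. Take $\mathcal Y^T$ as the reproduction alphabet. The laws of $(X^T,\hat X_T)$ under randomized designs for $(W^K,\varnothing)$ form a polytope. If the reference law were outside it, some linear functional would be strictly smaller at the reference law than anywhere on the polytope. Shift and scale its coefficients into $[0,1]$ and use them as the distortion at stage $T$, with zero distortion earlier. This task violates (3), which proves part 1.

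Without feedback, $(\omega,X^T)$ fixes all channel inputs. Each possible continuation of the channel output thus has conditional probability at least $w^{KT'}$. This gives (5). □

### C. Simulation of a Single Channel Use

The first case below uses the perfect hashing construction from zero-error list decoding [14].

*Lemma 2:* Let $V$ be a channel from a finite set $\mathcal A$ to $\mathcal Y$ whose positive entries are at least $\eta$. Assume one of the following.

1. $W$ has a zero entry, and every set of at most $m(W)$ inputs of $V$ has a common output under $V$.
2. $V$ has no zero entry.

Then at most $c\log(2/\eta)$ uses of $W$, without feedback, simulate one use of $V$ exactly. The constant $c$ depends only on $W$ and $|\mathcal A|$.

*Proof.* In case 1, the encoder with input $a$ sends $\psi(a)$ for every map $\psi:\mathcal A\to\mathcal Z$, and repeats this $j$ times. The receiver lists all inputs that could have produced the received word. The list contains $a$. If $m<\infty$, it has at most $m$ members, because some $\psi$ sends any given $m+1$ inputs to letters without a common output.

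There are letters $z,z'$ with $S_z\not\subseteq S_{z'}$. Hence the list differs from $\{a\}$ with probability at most $|\mathcal A|(1-w)^j$. Choose $j$ to make this at most $\eta/2$.

If the list has several members, the receiver outputs one of their common outputs under $V$. Let $e_a(y)$ be the probability that this happens with output $y$. Then $e_a(y)\le V(y|a)$ for all $y$. If the list is $\{a\}$, the receiver draws from the PMF proportional to $V(\cdot|a)-e_a$. The overall law is $V(\cdot|a)$.

In case 2, use a code of length $O(\log(2/\eta))$ that conveys a letter of $\mathcal Y$ with maximal error probability at most $\eta/4$. Its transition matrix is $\mathrm{Id}-\Delta$, where each row of $\Delta$ has sum zero and $\ell_1$ norm at most $\eta/2$. The vector $V(\cdot|a)\sum_{i\ge0}\Delta^i$ has sum one and is within $\ell_1$ distance $\eta$ of $V(\cdot|a)$, so it is a PMF. If the encoder sends a letter drawn from it, the decoded letter has law $V(\cdot|a)$. □

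## III. Structural Results

In each construction below, the encoder runs a *virtual* copy of the feedback system, with noise taken from $\omega$. The receiver then has to produce outputs that have the law of the virtual ones.

### A. Channels with a Common Output

Let $m(W)=\infty$. We define a PMF $q$ and constants $\theta,\beta\in(0,1)$ in two cases.

*Case P* ($W$ has no zero entry):
$$q(y):=\frac1d\sum_zW(y|z),\quad \theta:=\min_{z,y}\frac{W(y|z)}{q(y)},\quad \beta:=\sum_y\Big(\frac1d\sum_z\sqrt{W(y|z)}\Big)^2.$$

*Case Z* ($W$ has a zero entry):
$$\theta:=\sum_y\min_zW(y|z),\quad q(y):=\frac{\min_zW(y|z)}{\theta},\quad \beta:=\frac1{d^2}\sum_{z,z'}W(S_{z'}|z).$$

In both cases there is a channel $W'$ with
$$W(\cdot|z)=(1-\theta)W'(\cdot|z)+\theta q. \tag{6}$$
In Case P, a uniform input to either $W$ or $W'$ gives the output law $q$. Put
$$K_0:=\left\lceil\frac{\ln(2d/\theta)}{\ln(1/\beta)}\right\rceil. \tag{7}$$

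By (6), the virtual channel replaces its last $j$ outputs by pure noise with probability $\theta^j$. A tree code with $K_0$ uses per stage loses its last $j$ letters less often than that. The receiver will add just enough noise to make up the difference, for all $j$ at once.

*Lemma 3:* Let $m(W)=\infty$. Let $Z_1,Z_2,\dots$ be random letters revealed to the encoder one per stage. Let $N_1,N_2,\dots$ be copies of the forward noise known at both ends, and put $Y_s=h(Z_s,N_s)$. Let $\Xi$ be a random variable such that each $N_s$ is independent of $(\Xi,Z^s,N^{s-1})$. Assume that all these variables are independent of the physical channel noise.

Then there is a randomized code for $(W^{K_0},\varnothing)$ whose receiver produces, at each stage $t$, a word $\hat Y^t$ such that $(\Xi,\hat Y^t)$ has the same law as $(\Xi,Y^t)$. The word is computed afresh at each stage.

*Proof.* *Step 1: a tree code.* Give each finite word over $\mathcal Z$ an independent uniform label in $\mathcal Z^{K_0}$, known at both ends. At stage $s$, the encoder sends the label of $Z^s$.

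Fix $t$. In Case P, let $\hat Z^t$ be a maximum likelihood path, with ties broken uniformly. In Case Z, let $\hat Z^t$ be the longest common prefix of all paths of positive likelihood, padded with blanks. Let $L$ be the length of the longest common prefix of $\hat Z^t$ and $Z^t$.

There are $(d-1)d^{i-1}$ paths that first differ from $Z^t$ at position $t-i+1$. Each has $i$ labels that are independent of those sent. In Case P, such a path is at least as likely as the true one with probability at most $\beta^{K_0i}$, by the Bhattacharyya bound. In Case Z, it has positive likelihood with probability $\beta^{K_0i}$. Put $\lambda:=d\beta^{K_0}$, so that $\lambda\le\theta/2$. Then
$$\Pr(L<s)\le\frac{d-1}{d}\,\frac{\lambda^{t-s+1}}{1-\lambda},\qquad 1\le s\le t. \tag{8}$$

Let $G_\ell$ be the kernel that keeps the first $\ell$ letters of a word and replaces the others by independent uniform letters (Case P) or by blanks (Case Z). The random code and the decoder are invariant under automorphisms of the tree, so the law of $L$ does not depend on $Z^t$.

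In Case Z, the kernel from $Z^t$ to $\hat Z^t$ given $L=\ell$ is $G_\ell$. In Case P, the same invariance makes $\hat Z^t$ uniform over the paths that agree with $Z^t$ for exactly $\ell$ initial letters. This kernel is $(dG_\ell-G_{\ell+1})/(d-1)$ for $\ell<t$, and $G_t$ for $\ell=t$.

In both cases, therefore, the law of $\hat Z^t$ given $(\Xi,Z^t,N^t)$ is $\sum_{\ell=0}^t\gamma_\ell G_\ell(\cdot|Z^t)$, where the weights $\gamma_\ell$ sum to one and may be negative. Let $\Gamma_s:=\sum_{\ell\ge s}\gamma_\ell$. This equals $\Pr(L\ge s)$ in Case Z, and $\Pr(L\ge s)-\Pr(L=s-1)/(d-1)$ in Case P. By (8), $0\le1-\Gamma_s\le\lambda^{t-s+1}/(1-\lambda)<1$. Hence
$$0\le\frac1{\Gamma_s}-1\le\frac{\lambda^{t-s+1}}{1-2\lambda}\le\frac{(\theta/2)^{t-s+1}}{1-\theta}. \tag{9}$$

*Step 2: a random cut.* Define
$$F_{t+1}:=0,\qquad F_s:=\theta F_{s+1}+\frac{1-\theta}{\Gamma_s},\qquad s=t,\dots,1. \tag{10}$$
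By (9),
$$F_s=1-\theta^{t-s+1}+(1-\theta)\sum_{v=s}^t\theta^{v-s}\Big(\frac1{\Gamma_v}-1\Big)\le1-\theta^{t-s+1}+\theta^{t-s+1}\sum_{j\ge1}2^{-j}=1.$$
It follows that $F_s-F_{s+1}=(1-\theta)(1/\Gamma_s-F_{s+1})\ge0$. The receiver can thus draw an independent $\tau\in\{0,\dots,t\}$ with $\Pr(\tau\ge s)=F_s$ for $s\ge1$. It sets
$$\hat Y_s=h(\hat Z_s,N_s)\ \text{ for }s<\tau,\qquad \hat Y_s\sim W'(\cdot|\hat Z_s)\ \text{ for }s=\tau,\qquad \hat Y_s\sim q\ \text{ for }s>\tau.$$
At a blank position it draws from $q$ instead. All draws use fresh randomness.

*Step 3: the resulting law.* Let $P_s$ be the joint law of $\Xi$ and the word made of $Y^s$ followed by $t-s$ independent draws from $q$. Put $D_s:=P_s-P_{s-1}$. Suppose that $\hat Z^t$ is produced by $G_\ell$ and that $\tau=s$.

- If $s>\ell$, the first $\ell$ outputs are $Y^\ell$. The rest are independent draws from $q$, since $N_{\ell+1},\dots,N_t$ are independent of $(\Xi,Y^\ell)$. The law is $P_\ell$.
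- If $1\le s\le\ell$, then by (6) the law $P'$ satisfies $P_s=(1-\theta)P'+\theta P_{s-1}$. So $P'=P_{s-1}+D_s/(1-\theta)$.
- If $s=0$, the law is $P_0$.

In each case the law equals
$$P_0+\sum_{v=1}^t\mathbf 1\{v\le\ell\}\Big(\mathbf 1\{v<s\}+\frac{\mathbf 1\{v=s\}}{1-\theta}\Big)D_v.$$
The output law is linear in the kernel, so we may sum with the weights $\gamma_\ell\Pr(\tau=s)$. The coefficient of $D_v$ becomes $\Gamma_v(F_v-\theta F_{v+1})/(1-\theta)$, which equals one by (10). The law of $(\Xi,\hat Y^t)$ is therefore $P_0+\sum_vD_v=P_t$. □

*Theorem 1:* If $m(W)=\infty$, then $K^*(W,\tilde W)\le K_0$ for every backward channel, including the noiseless one.

*Proof.* The encoder runs a virtual copy of an optimal design for $(W,\tilde W)$. It applies Lemma 3 to the virtual channel inputs, with $\Xi=X^T$. At stage $t$, the receiver applies the original memory update and decoding rules to $\hat Y^t$, starting from $M_0$. The pair $(X_t,\hat X_t)$ then has its original law for every $t$. □

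For example, $K_0=14$ for the binary symmetric channel with crossover probability $0.1$, and $K_0=8$ for the binary erasure channel with erasure probability $1/2$.

An encoder can always ignore its feedback or add noise to it. Theorem 1 thus gives the following bounds.

*Corollary 1:* Let $m(W)=\infty$ and $K\ge K_0$. For every task and every backward channel $\tilde V$ with input alphabet $\mathcal Y^K$,
$$\mathcal J(W^K,\mathrm{id},\infty)\le\mathcal J(W^K,\tilde V,\infty)\le\mathcal J(W,\mathrm{id},\infty). \tag{11}$$

Both outer terms are values of the Markov decision problem of [2].

The receiver of Theorem 1 stores all its observations. If a small loss is allowed, a sliding window suffices, and the bandwidth does not grow as the loss shrinks.

*Theorem 2:* Let $m(W)=\infty$. There is a constant $c=c(W)$ such that, for every finite $\mu$ and every $\delta\in(0,1)$, some $\mu'\le(2\mu/\delta)^c$ satisfies
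$$\mathcal J(W^{2K_0+1},\varnothing,\mu')\le\mathcal J(W,\tilde W,\mu)+\delta T$$
for every backward channel and every task.

*Proof.* Since $W$ has positive capacity, some block code of length $n=O(\log(2\mu/\delta))$ carries one of $\mu$ messages with maximal error probability at most $\delta$. The encoder runs one virtual copy of an optimal design. For each $k\ge0$ it does two things.

- In stages $kn+1,\dots,(k+1)n$, it sends the virtual memory content $M_{kn}$ with the block code.
- In stages $kn+1,\dots,(k+2)n$, it runs a fresh instance of Lemma 3 on $Z_{kn+1},Z_{kn+2},\dots$, with $\Xi=(X^T,M_{kn})$.

At most two instances overlap, so $2K_0+1$ uses per stage suffice.

For $(k+1)n<t\le(k+2)n$, the receiver applies the original rules to the word given by instance $k$, starting from the decoded $M_{kn}$. For $t\le n$, it uses instance $0$ and the constant $M_0$. With the true $M_{kn}$, the pair $(X_t,\hat X_t)$ would have its original law. So the loss is at most $\delta$ per stage. The estimate depends only on $\omega$ and the outputs of the last $2n$ stages, and we may take $\mu'=|\mathcal Y|^{2n(2K_0+1)}$. □

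### B. Replacing Feedback without Extra Memory

*Theorem 3:*

1. If $m(W)<\infty$ and $(W,\tilde W)$ is decomposable, then $K^\circ(W,\tilde W)<\infty$.
2. For every $W$, if all entries of $\tilde W$ are at least $\eta>0$, then $K^\circ(W,\tilde W)\le c\log(2/\eta)$, where $c$ depends only on $W$ and $|\mathcal U|$.
3. If $m(W)=1$, then $K^\circ(W,\tilde W)\le\lceil\log_2d\rceil$ for every $\tilde W$.

*Proof.* For $R(u|z)>0$, let $V(y|z,u):=W(y|z)\tilde W(u|y)/R(u|z)$. Its support is $S_{z,u}$. We generate the feedback letter first and the forward output second.

For part 1, draw a shared map $f$ from the PMF in (4), independently at each stage. The encoder sets $U_t=f(Z_t)$. The channel $z\mapsto V(\cdot|z,f(z))$ satisfies case 1 of Lemma 2, and simulating it gives the receiver $Y_t$. Given the past and $Z_t=z$, the pair $(Y_t,U_t)$ has law $W(y|z)\tilde W(u|y)$. Both ends can therefore use their original rules.

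For part 2, the encoder draws $U_t$ from $R(\cdot|Z_t)$. Now $V$ has supports $S_z$ and positive entries at least $w\eta$. Apply Lemma 2 with $\mathcal A=\mathcal Z\times\mathcal U$, using case 1 if $W$ has a zero entry and case 2 otherwise.

For part 3, send the virtual $Z_t$ without error, using two inputs with disjoint supports. The receiver computes $h(Z_t,N_t)$ from shared noise. □

## IV. Determining When Feedback Can Be Replaced

If $m(W)<\infty$, each letter $y$ belongs to $S_z$ for at most a fraction $\alpha:=1-1/d$ of the inputs $z$. Both converses use this fact, with a source that makes the encoder look up its feedback in a random table. Similar tables appear in pointer chasing problems [15]. For words, statements such as $y\in S_a$ are meant letter by letter.

### A. A Necessary and Sufficient Condition

*Theorem 4:* $K^*(W,\tilde W)$ is finite if and only if either $m(W)=\infty$, or $m(W)<\infty$ and $(W,\tilde W)$ is decomposable.

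The idea of the converse is as follows. A simulator with $K$ uses per stage can serve only a bounded number of virtual feedback histories at once. If the pair is not decomposable, it needs additional histories at a positive fraction of all time scales.

*Proof.* Sufficiency follows from Theorems 1 and 3. Suppose that $m<\infty$, that the pair is not decomposable, and that $K^*\le K<\infty$. Then $m\ge2$.

Separating $R$ from the convex hull of the compatible maps gives a function $\phi:\mathcal Z\times\mathcal U\to[-1,1]$ with
$$\sum_z\phi(z,f(z))\le0\ \text{ for all compatible }f,\qquad \sigma:=\frac1d\sum_{z,u}R(u|z)\phi(z,u)>0. \tag{12}$$
If there is no compatible map, take $\phi\equiv1$. Choose positive integers in the following order:

- $C$ with $|\mathcal U|\alpha^C\le e^{-1}$;
- $Q>K(C+1)\ln d$ and $k>16d^3/\sigma^2$;
- $B$, by Ramsey's theorem, such that every coloring of the $m$-subsets of $\{1,\dots,B\}$ with $Q^2$ colors has a $k$-set whose $m$-subsets all have one color;
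- $I:=8QB$;
- $\kappa\ge2$ with $\kappa>16K(C+1)\ln(1/w)/\sigma^2$;
- $r>2K(C+1)\kappa^I\ln(1/w)$.

These stay fixed while $n\to\infty$. Put $n_i:=\kappa^{I+1-i}n$ for $1\le i\le I+1$.

*Step 1: the reference system.* There are $I+1$ phases, and phase $i$ has $(C+1)n_i$ stages. At its start, the source reveals $x_i=(a_i,b_i)$. The word $a_i$ is uniform on $\mathcal Z^{n_i}$, and the table $b_i$ is a uniformly random function from $\mathcal U^{n_1+\dots+n_i}$ to $\mathcal Z^{Cn_i}$. All of these are independent. Write $x$ for their collection.

In phase $i$, the reference encoder sends $a_i$, receives the feedback word $u_i$, and then sends $b_i(u_1,\dots,u_i)$.

For any $y\in\mathcal Y^T$, let $y_i$ and $y_i'$ be its two parts in phase $i$. Let $\Lambda_i(y)$ be the set of all *keys* $(u_1,\dots,u_i)$ such that
$$y_j\in S_{a_j,u_j}\quad\text{and}\quad y_j'\in S_{b_j(u_1,\dots,u_j)}\qquad\text{for all }j\le i.$$
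This set depends on $x$ only through $x_1,\dots,x_i$. The set $\Lambda_0(y)$ consists of the empty key. Every member of $\Lambda_i(y)$ extends a member of $\Lambda_{i-1}(y)$.

In the reference system, the true key always belongs to $\Lambda_i$. Each other extension of a member of $\Lambda_{i-1}$ has its own table entry, independent of $y_i'$, and this entry fits $y_i'$ with probability at most $\alpha^{Cn_i}$. Each member has $|\mathcal U|^{n_i}$ extensions. A union bound over sets of $j$ false extensions gives, for every integer $j\ge1$,
$$\Pr\Big(\max_{i'\le i}|\Lambda_{i'}|>j\Big)\le i\,(je^{-n_i})^j. \tag{13}$$

Call $y$ *$i$-regular* if $\Lambda_i(y)$ has exactly one member and this member satisfies
$$\frac1{n_i}\sum_{s=1}^{n_i}\phi(a_{i,s},u_{i,s})\ge\frac\sigma2. \tag{14}$$
For $i\le I$, (13) and Hoeffding's inequality show that the reference output fails to be $i$-regular with probability at most $(I+1)e^{-\sigma^2n_i/8}$.

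*Step 2: three properties of a simulator.* Take the design of Lemma 1. Let $\mathcal O_i$ be the set of decoded words that are possible given $\omega$, $x$, and the channel outputs before phase $i$. Thus $\mathcal O_1\supseteq\mathcal O_2\supseteq\cdots$. We claim that the following hold with probability tending to one.

(a) Every $y\in\mathcal O_1$ has $\Lambda_{I+1}(y)\ne\emptyset$ and $|\Lambda_I(y)|\le r$.

(b) For $1\le i\le I$, every $y\in\mathcal O_{i+1}$ is $i$-regular.

(c) No $Q$ words of $\mathcal O_1$ have pairwise disjoint sets $\Lambda_I(y)$.

The horizon is at most $2(C+1)\kappa^In$, so (a) follows from (5), (13), and the choice of $r$. At most $2(C+1)n_i/\kappa$ stages follow phase $i$, so (b) follows from (5) and the choice of $\kappa$.

For (c), fix $\omega$ and all of $x$ except $b_{I+1}$. By causality, this fixes the channel inputs before the last phase. Each of the $d^{K(C+1)n}$ input words for the last phase then determines a set $\mathcal O_1$. Whenever that set contains $Q$ words with pairwise disjoint sets $\Lambda_I$ of size at most $r$, select one such $Q$-tuple.

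Over the choice of $b_{I+1}$, each word of a selected tuple has $\Lambda_{I+1}\neq\emptyset$ with probability at most $re^{-n}$. These $Q$ events involve disjoint table entries, so they are independent. Hence the probability that (a) holds and (c) fails is at most $d^{K(C+1)n}(re^{-n})^Q$, which tends to zero.

*Step 3: most phases need no additional key.* For $0\le i\le I$, let
$$\mathcal T_i:=\bigcup_{y\in\mathcal O_{i+1}}\Lambda_i(y).$$
These sets are the levels of a rooted tree of keys. For $1\le i\le I$, say that phase $i$ *splits* if two members of $\mathcal T_i$ have the same parent. Say that it *escapes* if some $y\in\mathcal O_i$ has $\Lambda_i(y)\cap\mathcal T_i=\emptyset$.

Assume (a)–(c). A leaf at depth $i$ is the only member of $\Lambda_i(y)$ for some $y\in\mathcal O_1$, and the nonempty set $\Lambda_I(y)$ consists of extensions of that leaf. Different leaves give disjoint sets. By (c), the tree has fewer than $Q$ leaves. Hence fewer than $Q$ phases split, and $|\mathcal T_i|<Q$ for all $i$.

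Next, suppose that phases $i<j$ escape, with witnesses $y$ and $\bar y$. Since $\bar y\in\mathcal O_{i+1}$, we have $\Lambda_i(\bar y)\subseteq\mathcal T_i$, while $\Lambda_i(y)$ misses $\mathcal T_i$. So $\Lambda_I(y)$ and $\Lambda_I(\bar y)$ are disjoint. By (c), fewer than $Q$ phases escape.

Call phase $i$ *quiet* if all of the following hold:

- it neither splits nor escapes, and $|\mathcal T_i|<Q$;
- every word of $\mathcal O_{i+1}$ is $i$-regular;
- $|\Lambda_{i-1}(y)|=1$ for every $y\in\mathcal O_i$.

Under (a)–(c), at most $2Q$ of the phases $1,\dots,I$ are not quiet. So for each $n$ we can fix an index $i$ such that phase $i$ is quiet with probability at least $1-1/(4B)-o(1)$.

*Step 4: the contradiction.* Take $B$ copies of the experiment that share $\omega$, $x_1,\dots,x_{i-1}$, and the channel outputs before phase $i$, and are otherwise independent. By causality, each copy has the original law. With probability at least $3/4-o(1)$, phase $i$ is quiet in all of them.

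Write $a^l$ for the word $a_i$ of copy $l$. For a set $H$ of $k$ copies, let $\pi_s^H$ be the empirical PMF of the letters $a_s^l$, $l\in H$. Let $\pi$ be the uniform PMF on $\mathcal Z$. Since $\mathbb E\|\pi_s^H-\pi\|_1\le\sqrt{d/k}$, the law of large numbers shows that, with probability tending to one,
$$\frac1{n_i}\sum_s\|\pi_s^H-\pi\|_1\le2\sqrt{d/k}\qquad\text{for all such }H. \tag{15}$$
For large $n$, fix an outcome in which (15) holds and phase $i$ is quiet in every copy.

Take any $m$ copies. At each channel use from phase $i$ on, their $m$ inputs have a common output. So one decoded word $y$ belongs to the set $\mathcal O_i$ of each of them. The set $\Lambda_{i-1}(y)$ is the same singleton $\{\nu\}$ in all $m$ copies.

Since phase $i$ does not escape in copy $l$, the set $\Lambda_i(y)$ of that copy contains a child of $\nu$ that lies in its $\mathcal T_i$. Since the phase does not split, $\nu$ has no other child there. Denote this child by $(\nu,u^l(\nu))$. For every position $s$, the $m$ sets $S_{a_s^l,\,u_s^l(\nu)}$ all contain $y_{i,s}$.

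Number the members of $\mathcal T_i$ in each copy. Color each $m$-set of copies by the numbers of the children just found in its first two copies. Let $H$ be a $k$-set whose $m$-subsets all have one color.

Within $H$, the key $\nu$ of an $m$-subset is determined by its first copy, and also by its second copy. Replacing the first copy by the least element of $H$ leaves the second unchanged. Hence $\nu$ is the same for all $m$-subsets of $H$. We have thus obtained words $u^l$, $l\in H$, with two properties: each pair $(a^l,u^l)$ satisfies (14), and at each position $s$, any $m$ of the sets $S_{a_s^l,u_s^l}$ have a common letter.

We claim that, for every $s$,
$$\frac1k\sum_{l\in H}\phi(a_s^l,u_s^l)\le d\,\|\pi_s^H-\pi\|_1. \tag{16}$$
If some letter is missing from the $a_s^l$, the right side is at least one. Otherwise, let $f(z)$ maximize $\phi(z,\cdot)$ among the letters $u_s^l$ with $a_s^l=z$. This map is compatible. The left side is at most $\sum_z\pi_s^H(z)\phi(z,f(z))$, which is at most $\|\pi_s^H-\pi\|_1$ by (12).

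Averaging (16) over $s$ and using (14) and (15) gives $\sigma/2\le2d\sqrt{d/k}$. This contradicts the choice of $k$. □

*Corollary 2:* Let $2\le m(W)<\infty$.

1. If the backward channel is noiseless, or is an erasure channel with erasure probability less than one, then $K^*(W,\tilde W)=\infty$.
2. For every $K$ and every backward channel $\tilde V$ on $\mathcal Y^K$ without zero entries, some task has $\mathcal J(W^K,\tilde V,\infty)>\mathcal J(W,\mathrm{id},\infty)$.

*Proof.* If a compatible map took an unerased value $y$ at some $z$, then $S_{z,f(z)}=\{y\}$ would meet every $S_{z'}$. Then $y$ would be a common output of $\mathcal Z$. So no compatible map takes an unerased value, (4) fails, and part 1 follows. If part 2 failed, Theorem 3 applied to $(W^K,\tilde V)$ would make $K^*(W,\mathrm{id})$ finite. □

The condition of Theorem 4 can have a threshold in the feedback noise. Let $\mathcal Z=\{0,1,2\}$. Let the forward output be a uniform letter different from $z$, together with an independent Bernoulli($p_z$) bit, where the $p_z\in(0,1)$ are not all equal. This channel has order $2$. Let the backward channel return only the bit, and erase it with probability $\varepsilon\in(0,1)$.

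A map is then compatible exactly when it does not take both values $0$ and $1$. In (4), the maps that take the value $1$ need total weight $(1-\varepsilon)\max_zp_z$, and those that take the value $0$ need $(1-\varepsilon)\max_z(1-p_z)$. These weights also suffice. Hence $K^*$ is finite if and only if
$$(1-\varepsilon)\big(1+\max_zp_z-\min_zp_z\big)\le1.$$

### B. Almost Noiseless Feedback

Let $\tilde W_\varepsilon(u|y):=(1-\varepsilon)\mathbf 1\{u=y\}+\varepsilon/|\mathcal Y|$, with $\mathcal U=\mathcal Y$.

*Theorem 5:* If $m(W)\in\{1,\infty\}$, then $K^*(W,\tilde W_\varepsilon)$ is bounded uniformly in $\varepsilon\in[0,1]$. If $2\le m(W)<\infty$, then both $K^*(W,\tilde W_\varepsilon)$ and $K^\circ(W,\tilde W_\varepsilon)$ are $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$, with constants depending on $W$.

*Proof.* Theorems 1 and 3 give the upper bounds. Let $2\le m<\infty$. Choose $\xi>0$ so that, for all $n$, a Hamming ball of radius $2\xi n$ in $\mathcal Y^n$ has at most $\alpha^{-n/2}$ members. It suffices to show that $K^*\le K$ is impossible when
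$$2\varepsilon^\xi w^{-2K}<1. \tag{17}$$

The source reveals a uniform word $a\in\mathcal Z^n$ and an independent uniform table $b:\mathcal Y^n\to\mathcal Z^n$. The reference encoder sends $a$, receives the feedback word $u$, and sends $b(u)$.

Call $(y,y')$ *acceptable* for $(a,b)$ if $y\in S_a$, and $y'\in S_{b(v)}$ for some $v$ within distance $\xi n$ of $y$. The reference output is acceptable unless the feedback word has more than $\xi n$ errors. This has probability at most $(2\varepsilon^\xi)^n$.

Suppose $K^*\le K$, and take the design of Lemma 1. For a fixed $\omega$, call $(a,b)$ *safe* if all its possible decoded words are acceptable. By (5) and (17), for large $n$ we can fix $\omega$ so that at least three quarters of the pairs are safe. Then there is a set $\mathcal A$, containing at least half of the words $a$, such that each $a\in\mathcal A$ is safe with at least half of the tables.

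For each $a\in\mathcal A$, choose a channel input word $\zeta(a)$ such that, for a fraction at least $d^{-2Kn}/2$ of all tables $b$, the pair $(a,b)$ is safe and is encoded as $\zeta(a)$. Let $\mathcal E(a)$ be the set of first halves of the decoded words that are possible under $\zeta(a)$. Every $y\in\mathcal E(a)$ satisfies $y\in S_a$.

Suppose that $\mathcal E(a)$ contains $j$ words at pairwise distances greater than $2\xi n$. Complete each to a possible decoded word. For a uniform table, each of these is acceptable with probability at most $\alpha^{-n/2}\alpha^n$. The $j$ events involve disjoint table entries, so
$$\alpha^{jn/2}\ge d^{-2Kn}/2.$$
Thus $j$ is at most a constant $j_0$ that does not depend on $n$. Taking a maximal such family gives $|\mathcal E(a)|\le j_0\alpha^{-n/2}$.

Fix $a_0\in\mathcal A$. Since $m\ge2$, the words $\zeta(a)$ and $\zeta(a_0)$ have a common channel output for every $a\in\mathcal A$. So each $a\in\mathcal A$ satisfies $y\in S_a$ for some $y\in\mathcal E(a_0)$. A fixed $y$ does so for at most a fraction $\alpha^n$ of all words $a$. Hence $1/2\le j_0\alpha^{n/2}$, which fails for large $n$. □

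## V. Discussion and Conclusion

Shannon's theorem on feedback capacity has a real-time counterpart. On a channel with a common output, and with unrestricted receiver memory, feedback of any quality is worth at most a constant factor in bandwidth. The proof of Theorem 1 reproduces the joint law of the source and the current estimate at each stage. It therefore also applies to non-Markov sources and to unbounded distortion functions.

This gives a way to design systems with noisy feedback on such channels. One solves the Markov decision problem of [2] for a channel with $K_0$ times less bandwidth, and passes the resulting code through Lemma 3. The performance is guaranteed by (11), and the nested equations of [1] are not needed. The resulting design need not be optimal at the full bandwidth.

For channels with $2\le m(W)<\infty$, the kind of feedback noise matters more than its amount. Symmetric noise, however weak, leaves feedback with a finite bandwidth equivalent. An erasure link that delivers any positive fraction of its letters has an infinite one.

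Several questions remain open. We do not claim that (7) is the best constant. For channels with a common output, we have not determined whether $K^\circ$ stays bounded as the feedback noise vanishes, or whether the loss $\delta$ in Theorem 2 can be removed with a memory that is independent of the horizon. Finally, the converses use sources with large alphabets. They rule out a guarantee for all tasks, but a particular source may need far less bandwidth.
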